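# An Output-Based Analysis of KnapWindow

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Li and Tan introduced KnapWindow for maximizing a nonnegative monotone submodular function under $d$ knapsack constraints over a sliding window. Their main theorem gives the approximation factor $\frac{1-\varepsilon}{1+d}$ with $\varepsilon=\lambda+\delta$, where $\lambda>0$ is the grid parameter and $\delta<1$ bounds the normalized costs. We give a short, self-contained proof. The usual analysis picks a threshold from the optimum and asks whether its candidate fills up. We pick the threshold from the output, so that its candidate cannot fill up. The argument needs no estimate of the optimum and yields the larger factor $\frac{1-\delta}{1-\delta+d(1+\lambda)}$. This factor is exact for the algorithm when $\lambda\le1$ and $1/\delta$ is an integer at least 3. Throughout, post-processing is understood to act on a temporary copy, which keeps expired elements out of the solution.**

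***Index Terms*—Submodular maximization; knapsack constraint; sliding window; threshold algorithm; approximation ratio**

## I. Introduction

Summarizing the recent part of a data stream within several budgets can be modeled as submodular maximization with a $d$-knapsack constraint (SMDK) over a sliding window. Wang, Li and Tan [1] address it with KnapWindow, which runs several instances of a threshold algorithm called KnapStream. They state, without proof in [1], that both algorithms are $\frac{1-\varepsilon}{1+d}$-approximate (their Theorems 1 and 3). A journal version appeared as [2].

The standard analysis of such algorithms goes back to Badanidiyuru et al. [3]. It is carried out for $d$ knapsacks by Yu et al. [4], and concisely for a cardinality constraint by Kazemi et al. [5]. It selects the candidate whose estimate lies just below the optimum OPT. This is the simplest route we know in the literature, and our comparison is with it as written in [4], [5]; we did not have the full text of [2]. For KnapStream, this route has two complications.

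First, the selected candidate must be located. One has to bracket OPT by the algorithm's running bounds, and even then the estimate just below OPT may fall under the maintained range. This can happen for a stream of one element, and it needs a separate argument.

Second, the selected candidate may or may not exhaust a budget. The two outcomes need different lower bounds on its utility.

**Our Contribution.** We remove both complications by selecting a threshold just above $a/(1-\delta)$, where $a$ is the utility of the *output*. Its candidate is too high to be deleted. It also cannot fill a knapsack, since it would then be better than the output. So everything it omits has small marginal gain, and one summation bounds OPT. The proof does not bracket OPT or treat a full candidate, and it gives a slightly better constant.

The ingredients are known. The two submodular estimates and the justification for creating candidates late are standard [3], [4]. The closest idea is in Kazemi et al. [5], who bound the size of a candidate by the best utility found divided by its threshold. They use this to bound memory, while their approximation proof keeps the two cases. Feldman et al. [6] steer an offline search for a density threshold by whether a budget test has failed. Our contribution is the choice of threshold that lets a bound like the one in [5] carry the whole approximation proof.

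## II. Problem Formulation

**Utilities and Costs.** Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, and write $\Delta_f(v|S)=f(S\cup\{v\})-f(S)$. We do not assume $f(\emptyset)=0$. Each element has costs $c_1(v),\dots,c_d(v)\in[\gamma,\delta]$, where $0<\gamma\le\delta<1$. A set $S$ is *feasible* if $\sum_{v\in S}c_j(v)\le1$ for every $j$. Put

$$w(v)=\max_j c_j(v),\qquad g(v)=\min_j c_j(v),\qquad w(S)=\sum_{v\in S}w(v).$$

Here $w$ and $g$ stand for the quantities $\delta_t$ and $\gamma_t$ in the pseudo-code of [1]. Since $c_j(v)\le w(v)\le\sum_i c_i(v)$,

$$w(S)\le1\ \Longrightarrow\ S\text{ is feasible}\ \Longrightarrow\ w(S)\le d. \tag{1}$$

Let $\mathrm{OPT}(U)$ be the largest utility of a feasible subset of $U$.

**Sliding Windows.** Distinct elements $v_1,v_2,\dots$ arrive in any order. For window size $W$, the active set at time $t$ is $A_t=\{v_{t'},\dots,v_t\}$ with $t'=\max(1,t-W+1)$. The task is to report a feasible $S_t\subseteq A_t$ whose utility is close to $\mathrm{OPT}(A_t)$.

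## III. The Analysis of KnapWindow

**Overview.** We recall each algorithm from [1] and then prove its guarantee. The work is in Theorem 1, which holds for every arrival order. The window guarantee follows by reordering the window.

**The KnapStream Algorithm** keeps a candidate $S_\phi$ for each power $\phi$ of $1+\lambda$ in a moving range.

> **Algorithm 1** KnapStream (parameter $\lambda>0$)
>
> 1. Start with $m=M=0$, no candidates, and $\{v_{max}\}=\emptyset$.
> 2. For each arriving element $v$, perform Lines 3–6.
> 3. If $f(\{v\})>f(\{v_{max}\})$, set $v_{max}\leftarrow v$.
> 4. If $M<f(\{v\})/g(v)$, set $M\leftarrow f(\{v\})/g(v)$ and $m\leftarrow f(\{v\})$.
> 5. Set $\Phi\leftarrow\{(1+\lambda)^l: l\in\mathbb Z,\ m\le(1+\lambda)^l\le(1+d)M\}$. Delete the candidates outside $\Phi$. Each new $\phi\in\Phi$ starts with $S_\phi=\emptyset$.
> 6. For each $\phi\in\Phi$, add $v$ to $S_\phi$ if $\Delta_f(v|S_\phi)\ge\frac{\phi}{1+d}w(v)$ (*gain test*) and $S_\phi\cup\{v\}$ is feasible (*budget test*).
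> 7. At the end, return the best of $\{v_{max}\}$ and the current candidates.

**Theorem 1.** *Under the assumptions of Section II, KnapStream reading a finite set $U$ in any order returns a feasible subset of $U$ whose utility $a$ satisfies*

$$a\ \ge\ \frac{1-\delta}{1-\delta+d(1+\lambda)}\,\mathrm{OPT}(U)\ \ge\ \frac{1-\lambda-\delta}{1+d}\,\mathrm{OPT}(U). \tag{2}$$

*Proof.* Singletons and candidates are feasible, so the output is feasible. Fix any power $\phi$ of $1+\lambda$ with

$$\tau:=\frac{\phi}{1+d}\ \ge\ \frac{a}{1-\delta}.$$

The output is at least as good as every singleton, so $m\le a<\phi$ at all times. As $M$ never decreases, $S_\phi$ is created once $(1+d)M\ge\phi$ and is never deleted afterwards. Let $S$ be its final content, or $\emptyset$ if it is never created. Then $f(S)\le a$.

Summing the gain tests passed by the members of $S$ gives

$$\tau\,w(S)\ \le\ f(S)\ \le\ a\ \le\ (1-\delta)\tau. \tag{3}$$

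Thus $w(S)\le1-\delta$, and by (1) the budget test for $\phi$ never fails. So each $v\in U\setminus S$ failed the gain test against a subset of $S$, or was processed while $M<\tau$, in which case $f(\{v\})\le M g(v)\le\tau w(v)$. Either way, submodularity and $f(\emptyset)\ge0$ give $\Delta_f(v|S)\le\tau w(v)$. For an optimal set $O$, monotonicity, submodularity and (1) now give

$$\mathrm{OPT}(U)\ \le\ f(S)+\sum_{v\in O\setminus S}\Delta_f(v|S)\ \le\ a+d\tau. \tag{4}$$

Consecutive thresholds differ by a factor $1+\lambda$, so the infimum of the admissible $\tau$ is at most $(1+\lambda)a/(1-\delta)$. Substituting into (4) proves the first inequality of (2). The second follows from $1-\delta+d(1+\lambda)\le(1+d)(1+\lambda)$ and $\frac{1-\delta}{1+\lambda}\ge1-\lambda-\delta$. ∎

**The KnapWindow Framework** starts a KnapStream instance every $L$ steps and answers from the oldest one that has not expired.

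> **Algorithm 2** KnapWindow (window size $W$, interval $L$), at time $t$
>
> 1. If $L$ divides $t$, start a KnapStream instance with checkpoint $t$.
> 2. Discard the instances whose checkpoints precede $t'$.
> 3. Feed $v_t$ to every remaining instance.
> 4. Copy the instance with the earliest checkpoint $x_1$. If there is none, use a fresh instance and put $x_1=t+1$.
> 5. Feed $v_{t'},\dots,v_{x_1-1}$ to the copy, and return its output as $S_t$.

Line 4 makes explicit two conventions that the pseudo-code of [1] leaves unstated. The fresh instance covers times with no checkpoint, such as $t<L$. The copy prevents elements fed in Line 5 from staying in the instance after they expire, which could violate $S_t\subseteq A_t$.

**Theorem 2** (main theorem of [1], with a sharper constant)**.** *Under the assumptions of Section II, at every time $t$, Algorithm 2 returns a feasible $S_t\subseteq A_t$ with*

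$$f(S_t)\ \ge\ \frac{1-\delta}{1-\delta+d(1+\lambda)}\,\mathrm{OPT}(A_t)\ \ge\ \frac{1-\varepsilon}{1+d}\,\mathrm{OPT}(A_t),\qquad\varepsilon=\lambda+\delta.$$

*Proof.* The copy has read $v_{x_1},\dots,v_t,v_{t'},\dots,v_{x_1-1}$, which is an ordering of $A_t$. Apply Theorem 1. ∎

This completes the proof of the main theorem. The remaining material is not needed for it.

**Large Costs.** The same proof works for every threshold $\tau\ge2a$, with only (3) changed. If $v$ passes the gain test against the current candidate $S'\subseteq S$, then

$$\tau\,w(S'\cup\{v\})\le f(S')+\Delta_f(v|S')\le f(S)+f(\{v\})\le2a\le\tau,$$

so $v$ also passes the budget test. Hence (4) holds, and both algorithms achieve the factor $\frac{1}{1+2d(1+\lambda)}$ for every $\delta<1$. As $\lambda\to0$, this matches the factor of [4]. It also allows $\varepsilon=\lambda+\min\{\delta,\frac12\}$ in Theorem 2, a refinement that we recall from [2].

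**Complexity.** Once $M>0$, Line 4 of Algorithm 1 ensures $M/m\le1/\gamma$. An instance therefore has at most $N=1+\log_{1+\lambda}\frac{1+d}{\gamma}$ candidates, each with at most $1/\gamma$ elements. KnapWindow keeps at most $s=\lceil W/L\rceil$ instances, and Line 5 of Algorithm 2 feeds fewer than $L$ elements. So the candidates hold $O(sN/\gamma)$ elements, an arrival takes $O(sN)$ tests, and post-processing takes $O(LN)$ tests. These are the counts in Theorems 2 and 4 of [1]. They exclude the buffer of active elements from which post-processing reads.

## IV. A Worst-Case Instance

The short proof loses nothing for the parameters below. Norouzi-Fard et al. [7] proved an analogous tightness result for the cardinality algorithm of [3]. The statement concerns KnapStream only: for a single knapsack, a different one-pass algorithm achieves a factor arbitrarily close to $1/2$ without small costs [8].

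**Theorem 3.** *Let $d\ge1$, $0<\lambda\le1$, and $\delta=1/k$ for an integer $k\ge3$. Over all instances with positive costs at most $\delta$, the infimum of $a/\mathrm{OPT}$ for KnapStream equals $\frac{1-\delta}{1-\delta+d(1+\lambda)}$. The same is true of KnapWindow when $L=1$ and $W\ge(d+1)k+1$.*

*Proof.* Take a sufficiently small $\eta>0$, and put $u=\frac1{1+d}$ and $b=1-\delta+2d\eta$. The utility is weighted coverage, and the elements arrive in three groups.

1. There are $k$ *fillers*. Each costs $b/k$ in every knapsack and covers its own item of weight $ub/k$.
2. There is one *hub*. It costs $\eta$ in every knapsack and covers the items of all fillers.
3. For each $j$, there are $k$ *late elements*. Each costs $\delta-d\eta$ in knapsack $j$ and $\eta$ in the others, and covers its own item of weight $(1-\eta)(1+\lambda)u(\delta-d\eta)$.

While the fillers arrive, $M=u$. So every candidate has $\phi\le1$ and accepts all the fillers. The hub raises $m$ to $ub$ and $M$ to $ub/\eta$. The surviving old candidates reject it because its gain is zero, and every new candidate has $\phi\ge1+\lambda$.

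A late element has utility below $2u\delta<ub$, so it changes neither $m$ nor $M$. It fails the gain test of every new candidate. It fails the budget test of every old one, since $b+\delta-d\eta>1$. Hence $a=ub$.

The hub and all late elements together cost $1-(k-1)\eta$ in each knapsack, so they form a feasible set. As $\eta\to0$, its utility tends to $u(1-\delta+d(1+\lambda))$, while $a\to u(1-\delta)$. With Theorem 1, this determines the infimum. For the stated $L$ and $W$, KnapWindow performs this same run. ∎

## V. Conclusion

We reproved the approximation guarantee of KnapWindow by comparing thresholds with the output instead of the optimum. A threshold of at least $a/(1-\delta)$ is never deleted and never runs out of room, so it certifies $\mathrm{OPT}\le a+d\tau$. Taking the lowest such threshold gives the theorem of [1] with a better constant, which is exact for the parameters of Theorem 3.
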